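\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}[1]{\big\|#1\big\|_{\mathrm{TV}}}

\title{A Short Proof That Jointly Adapted Markov Chains\\
Are Asymptotically Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Metropolis--Hastings chains can be tuned quickly by sharing one adaptive
step size. However, sharing makes the chains dependent. Wang, Kasprzak, and Huggins
showed that, at any fixed iteration, this dependence disappears as the number of
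chains grows. Their proof uses tightness and subsequential limits of random
empirical measures. We replace it with a one-page induction consisting of two
estimates. The first bounds the transition densities at all nearby step sizes from
below by their infimum. The second bounds the mean squared error of the average
acceptance probability by looking at two chains. The only limit theorem needed is
monotone convergence. The argument also gives convergence in total variation, and it
needs neither moment bounds nor continuity in the state.
\end{abstract}

\section{INTRODUCTION}

When many Markov chains are run in parallel, it is natural to pool their output in
order to tune the kernel \citep{craiu2009,robnik2026}. The TADDAA diagnostic of
\citet{wang2023} is an example. It starts $N$ chains from a variational
approximation, adjusts a common step size using their average acceptance
probability, and measures how far the chains have moved after a short run. The final
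states are then treated as an independent sample. The main theorem of
\citet[Section~3.2]{wang2023} supports this with a \emph{propagation-of-chaos}
property: at each fixed iteration, any fixed number of chains become independent as
$N\to\infty$.

The existing routes to results of this kind either go through compactness in spaces
of measures or assume more regularity than this theorem does. The original proof
\citep[Appendix~B]{wang2023}, which is the only one we know of, takes the first
route. It shows that the laws of the empirical measures are tight, identifies their
subsequential limits, and returns to individual chains through the equivalence in
\citet[Proposition~2.2]{sznitman1991}. This is done once for the state--proposal
pairs and once for the states, in two propositions and seven lemmas. The general
criterion of \citet{gottlieb2000} also rests on that equivalence and on Prokhorov's
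theorem. On the second route, \citet{clarte2022} and \citet{vuckovic2026} prove
propagation of chaos for nonlinear Markov chains under Lipschitz conditions. Closest
to our argument is the law of large numbers of \citet[Theorem~4.1]{beskos2016} for
adaptive sequential Monte Carlo, which is proved by a direct induction on time.
However, it requires the kernel to be continuous in the adapted parameter
\emph{uniformly in the state}. This fails for Langevin proposals even when the target
is Gaussian (Appendix~\ref{sec:kernels}).

In this paper, we prove the full theorem of \citet{wang2023} without empirical
measures, compactness, couplings, or any uniformity in the state. The chains interact
only through the step size. If that step size lies in a small deterministic interval,
then each chain's transition density is at least the infimum of the densities over
the interval. This infimum does not depend on the other chains, and it carries almost
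all of the mass. Hence the chains remain almost independent for one more step. Two
almost independent chains are in turn enough to make the next step size almost
deterministic.

The ingredients are classical. Bounding a family of kernels below by a common part is
Doeblin's minorization idea, as used by \citet{nummelin1978} and \citet{murdoch1998};
we take the infimum over the step size instead of the state. The two-chain second
moment calculation is the one in \citet[Proposition~2.2]{sznitman1991}. Induction on
time is standard for mean-field particle systems \citep{delmoral2004}, including
those with a shared parameter or memory \citep{leboudec2007,beskos2016}. Our
contribution is to combine these ideas into a proof that uses no result from any of
these works.

\section{PRELIMINARIES}
\label{sec:prelim}

We work in the setting of \citet{wang2023}. Let $\pi$ be the target density on $\R^d$
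and let $\hat\pi^{(0)}$ be an arbitrary initial distribution. All densities and test
functions are assumed measurable. We write $x_{1:r}=(x_1,\dots,x_r)$ and use $\Law(Z)$
for the law of $Z$.

\paragraph{Metropolis--Hastings.}
For a step size $h>0$, put $\psi=\log h$ and let $q_\psi(x,\cdot)$ be the density of
the proposal from $x$. The probability of accepting a proposal $y$ is
\begin{equation}\label{eq:accept}
\alpha_\psi(x,y)=\min\left\{1,\frac{\pi(y)\,q_\psi(y,x)}{\pi(x)\,q_\psi(x,y)}\right\},
\end{equation}
with the usual convention that it equals $1$ when the denominator vanishes
\citep{tierney1994}.\footnote{The value where $q_\psi(x,y)=0$ is never used. Where
$\pi(x)=0$, any rule that does not depend on $\psi$ would serve equally well.}

\paragraph{Joint Adaptation.}
Draw $X_1^{(0)},\dots,X_N^{(0)}$ independently from $\hat\pi^{(0)}$ and set
$\psi_N^{(0)}=\psi^{(0)}$, a constant. At iteration $t=0,1,\dots$, conditionally on
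the past and independently of the other chains, chain $j$
\begin{enumerate}
\item draws a proposal $Y_j^{(t)}$ from $q_{\psi_N^{(t)}}(X_j^{(t)},\cdot)$;
\item draws a decision $A_j^{(t)}\in\{0,1\}$, which equals $1$ with probability
$\alpha_j^{(t)}:=\alpha_{\psi_N^{(t)}}(X_j^{(t)},Y_j^{(t)})$;
\item sets $X_j^{(t+1)}=S(X_j^{(t)},Y_j^{(t)},A_j^{(t)})$, where $S(x,y,1):=y$ and
$S(x,y,0):=x$.
\end{enumerate}
The log step size is then updated to
\begin{equation}\label{eq:update}
\psi_N^{(t+1)}=\psi_N^{(t)}
+\gamma_t\bigg(\frac1N\sum_{j=1}^N\alpha_j^{(t)}-\bar\alpha_*\bigg),
\end{equation}
where $\bar\alpha_*$ is the desired acceptance rate. TADDAA uses
$\gamma_t=(t+1)^{-1/2}$; we allow any fixed real sequence. The dependence of the
chains on $N$ is left out of the notation. The chains are exchangeable, because they
start i.i.d.\ and \eqref{eq:update} is symmetric in $j$.

\paragraph{Total Variation.}
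For probability measures $\mu$ and $\nu$ on the same space,
\begin{equation}\label{eq:tv}
\TV{\mu-\nu}:=\sup_{0\le f\le1}\Big\{\int f\,\dd\nu-\int f\,\dd\mu\Big\}.
\end{equation}
No absolute value is needed, since replacing $f$ by $1-f$ changes the sign of the
difference. A one-sided estimate is therefore enough to bound this distance.

\section{ASYMPTOTIC INDEPENDENCE BY MINORIZATION}

We first describe the limit of a single chain, and then state the theorem.

\subsection{The Limiting Chain}

Call $u=(y,a)\in\R^d\times\{0,1\}$, a proposal together with its decision, a
\emph{move}. Let $\dd u$ denote Lebesgue measure times counting measure. The next
state of a chain usually has no density, because of rejections. Its move from $x$,
however, has the probability density
\begin{equation}\label{eq:move}
k_\psi(x,u):=
\begin{cases}
q_\psi(x,y)\,\alpha_\psi(x,y) & \text{if } u=(y,1),\\
q_\psi(x,y)-q_\psi(x,y)\,\alpha_\psi(x,y) & \text{if } u=(y,0).
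\end{cases}
\end{equation}

The limiting chain is obtained by replacing the average in \eqref{eq:update} with an
expectation. Start from $\bar\nu^{(0)}:=\hat\pi^{(0)}$ and
$\bar\psi^{(0)}:=\psi^{(0)}$. Given $\bar\nu^{(t)}$ and $\bar\psi^{(t)}$, let
$(\bar X,\bar Y,\bar A)$ have the law
\[
\bar\xi^{(t)}(\dd x,\dd u):=\bar\nu^{(t)}(\dd x)\,k_{\bar\psi^{(t)}}(x,u)\,\dd u,
\]
and define
\begin{equation}\label{eq:limit}
\bar\nu^{(t+1)}:=\Law\big(S(\bar X,\bar Y,\bar A)\big),\qquad
p^{(t)}:=\E\bar A,\qquad
\bar\psi^{(t+1)}:=\bar\psi^{(t)}+\gamma_t\big(p^{(t)}-\bar\alpha_*\big).
\end{equation}

\subsection{Propagation of Chaos}

The notion of asymptotic independence used by \citet{wang2023} is the following.

\begin{definition}\label{def:chaos}
Let $\bar\nu$ be a probability measure on $\R^d$. We call
$\{X_{1:N}^{(t)}\}_{N\ge1}$ \emph{$\bar\nu$-chaotic} when
$\E\prod_{j=1}^r g_j(X_j^{(t)})\to\prod_{j=1}^r\int g_j\,\dd\bar\nu$ as $N\to\infty$,
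for every finite list $g_1,\dots,g_r$ of bounded continuous functions.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:cont} below holds. Then for every $t\ge0$, as
$N\to\infty$,
\begin{equation}\label{eq:claim}
\psi_N^{(t)}\to\bar\psi^{(t)}\ \text{in probability}
\qquad\text{and}\qquad
\TV{\Law(X_{1:r}^{(t)})-(\bar\nu^{(t)})^{\otimes r}}\to0\ \text{ for all } r\ge1.
\end{equation}
In particular, $\{X_{1:N}^{(t)}\}_{N\ge1}$ is $\bar\nu^{(t)}$-chaotic.
\end{theorem}

Appendix~\ref{sec:proofs} contains the complete proof. It uses a single hypothesis.

\begin{assumption}\label{ass:cont}
For each fixed $x$ and $y$, the function $\psi\mapsto q_\psi(x,y)$ is continuous.
\end{assumption}

\citet{wang2023} assume that (a) the proposal density is jointly continuous in
$(x,y,h)$, (b) $\pi$ is continuous, and (c) the states and proposals have finite
second moments. They conclude that the chains are chaotic at every $t$. Condition (a)
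alone implies Assumption~\ref{ass:cont}, so Theorem~\ref{thm:main} contains their
theorem and shows that (b) and (c) can be dropped.

\begin{remark}
The proof of \eqref{eq:claim} never uses the topology of $\R^d$. It applies word for
word on any measurable space, with densities taken with respect to a $\sigma$-finite
measure. This gives the extension to targets with discrete components that
\citet[Section~3.2]{wang2023} suggest in a remark.
\end{remark}

\section{CONCLUSION AND LIMITATIONS}

Asymptotic independence of jointly adapted chains follows from one minorization and
one second moment calculation per iteration. Theorem~\ref{thm:main} shares several
limitations with the original result. It gives no rate in $N$ and is not uniform in
$t$. It does not exclude covariances of order $1/N$ between chains, so it does not by
itself determine the asymptotic variance of a sample mean. Finally, like the original
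proof, ours is written for kernels that have a proposal density and accept according
to \eqref{eq:accept}. Neither proof addresses acceptance tests that depend on
auxiliary variables, such as the momentum in Hamiltonian Monte Carlo.

\begin{thebibliography}{99}

\bibitem[Beskos et~al., 2016]{beskos2016}
Beskos, A., Jasra, A., Kantas, N., and Thiery, A. (2016).
On the convergence of adaptive sequential Monte Carlo methods.
\emph{The Annals of Applied Probability}, 26(2):1111--1146.
Numbering as in arXiv:1306.6462.

\bibitem[Clart\'e et~al., 2022]{clarte2022}
Clart\'e, G., Diez, A., and Feydy, J. (2022).
Collective proposal distributions for nonlinear MCMC samplers: Mean-field theory and
fast implementation.
\emph{Electronic Journal of Statistics}, 16(2). arXiv:1909.08988.

\bibitem[Craiu et~al., 2009]{craiu2009}
Craiu, R.~V., Rosenthal, J., and Yang, C. (2009).
Learn from thy neighbor: Parallel-chain and regional adaptive MCMC.
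\emph{Journal of the American Statistical Association}, 104(488):1454--1466.

\bibitem[Del~Moral, 2004]{delmoral2004}
Del~Moral, P. (2004).
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with
Applications}. Springer.

\bibitem[Gottlieb, 2000]{gottlieb2000}
Gottlieb, A.~D. (2000).
Markov transitions and the propagation of chaos. arXiv:math/0001076.

\bibitem[Le~Boudec et~al., 2007]{leboudec2007}
Le~Boudec, J.-Y., McDonald, D., and Mundinger, J. (2007).
A generic mean field convergence result for systems of interacting objects.
In \emph{International Conference on the Quantitative Evaluation of Systems},
pages 3--18. IEEE.

\bibitem[Livingstone and Zanella, 2022]{livingstone2022}
Livingstone, S. and Zanella, G. (2022).
The Barker proposal: Combining robustness and efficiency in gradient-based MCMC.
\emph{Journal of the Royal Statistical Society, Series B}, 84(2):496--523.

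\bibitem[Murdoch and Green, 1998]{murdoch1998}
Murdoch, D.~J. and Green, P.~J. (1998).
Exact sampling from a continuous state space.
\emph{Scandinavian Journal of Statistics}, 25:483--502.

\bibitem[Nummelin, 1978]{nummelin1978}
Nummelin, E. (1978).
A splitting technique for Harris recurrent Markov chains.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
43:309--318.

\bibitem[Robnik and Seljak, 2026]{robnik2026}
Robnik, J. and Seljak, U. (2026).
Faster parallel MCMC: Metropolis adjustment is best served warm. arXiv:2601.16696.

\bibitem[Sznitman, 1991]{sznitman1991}
Sznitman, A.-S. (1991).
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in
Mathematics 1464, pages 165--251. Springer.

\bibitem[Tierney, 1994]{tierney1994}
Tierney, L. (1994).
Markov chains for exploring posterior distributions.
\emph{The Annals of Statistics}, 22(4):1701--1728.

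\bibitem[Vuckovic, 2026]{vuckovic2026}
Vuckovic, J. (2026).
Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.

\bibitem[Wang et~al., 2023]{wang2023}
Wang, Y., Kasprzak, M., and Huggins, J.~H. (2023).
A targeted accuracy diagnostic for variational approximations.
In \emph{International Conference on Artificial Intelligence and Statistics},
PMLR 206:8351--8372. arXiv:2302.12419.

\end{thebibliography}

\appendix

\section{METROPOLIS--HASTINGS KERNELS}
\label{sec:kernels}

This section compares hypotheses on examples. It is not used in the proof.

\paragraph{Pointwise Continuity Holds.}
The random walk and Langevin proposals are
$\mathcal N(x,hG)$ and $\mathcal N(x+\frac h2G\nabla\log\pi(x),hG)$, for a fixed
positive definite matrix $G$. The density of the Barker proposal
\citep{livingstone2022} is a Gaussian random walk density times a factor that does not
involve $h$. All three satisfy Assumption~\ref{ass:cont} whenever they are defined,
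whether or not $\nabla\log\pi$ is continuous.

\paragraph{Uniform Continuity Fails.}
Let $P_h\varphi(x)$ be the mean of $\varphi$ after one step of size $h$ from $x$. For
unweighted particles, condition (A1) of \citet{beskos2016} requires
$\sup_x|P_{h'}\varphi(x)-P_h\varphi(x)|\to0$ for every bounded measurable $\varphi$, as
$h'$ tends to the limiting parameter $h$. Take $\pi=\mathcal N(0,1)$, $0<h<2$, and the
Langevin proposal $Y\sim\mathcal N((1-h/2)x,h)$. The ratio in \eqref{eq:accept} equals
$\exp\{h(x^2-Y^2)/8\}$, which exceeds $1$ with probability tending to $1$ as
$x\to\infty$. So for $\varphi=\cos$,
\[
P_h\varphi(x)=e^{-h/2}\cos\big((1-h/2)x\big)+o(1)\qquad\text{as }x\to\infty.
\]
For distinct $h,h'\in(0,2)$, the two frequencies are positive and distinct. The average
of $(P_{h'}\varphi-P_h\varphi)^2$ over $[0,R]$ therefore tends to
$(e^{-h}+e^{-h'})/2>e^{-2}$ as $R\to\infty$. Hence the supremum is at least $1/e$,
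however close $h'$ is to $h$.

\section{PROOF OF THEOREM~\ref{thm:main}}
\label{sec:proofs}

First note that the move density $k_\psi(x,u)$ in \eqref{eq:move} is continuous in
$\psi$. This follows from Assumption~\ref{ass:cont}, because
$q_\psi(x,y)\alpha_\psi(x,y)$ equals $\min\{q_\psi(x,y),\,\pi(y)q_\psi(y,x)/\pi(x)\}$
when $\pi(x)>0$, and equals $q_\psi(x,y)$ when $\pi(x)=0$.

We prove \eqref{eq:claim} by induction on $t$. It holds at $t=0$, where the step size is
constant and the states are i.i.d. Assume that it holds at $t$. Drop the superscript
$(t)$, and write $Z_j:=(X_j,Y_j,A_j)$ for the state and move of chain $j$.

\paragraph{Step 1: The Next States.}
For $\delta>0$, define
\[
\ell_\delta(x,u):=\inf_{|\psi-\bar\psi|\le\delta}k_\psi(x,u),
\qquad
\xi_\delta(\dd x,\dd u):=\bar\nu(\dd x)\,\ell_\delta(x,u)\,\dd u\ \le\ \bar\xi(\dd x,\dd u).
\]
By continuity in $\psi$, the infimum may be taken over rational $\psi$, so $\ell_\delta$
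is measurable. Also by continuity, $\ell_\delta\uparrow k_{\bar\psi}$ pointwise as
$\delta\downarrow0$. By monotone convergence, the total mass $m_\delta$ of $\xi_\delta$
increases to $1$.

Fix $r$, let $N\ge r$, and let $f$ be a $[0,1]$-valued function of $r$ state--move
pairs. Put
\[
f_\delta(x_{1:r}):=\int f\big((x_1,u_1),\dots,(x_r,u_r)\big)
\prod_{j=1}^r\ell_\delta(x_j,u_j)\,\dd u_1\cdots\dd u_r\ \in[0,1]
\]
and
\[
\varepsilon_N:=\Prob\big(|\psi_N-\bar\psi|>\delta\big)
+\TV{\Law(X_{1:r})-\bar\nu^{\otimes r}}.
\]
The induction hypothesis gives $\varepsilon_N\to0$ for fixed $\delta$ and $r$. We have
\begin{align*}
\E f(Z_{1:r})
&\ge \E f_\delta(X_{1:r})-\Prob\big(|\psi_N-\bar\psi|>\delta\big)\\
&\ge \int f\,\dd\xi_\delta^{\otimes r}-\varepsilon_N\\
&\ge \int f\,\dd\bar\xi^{\otimes r}-(1-m_\delta^r)-\varepsilon_N.
\end{align*}
The first line holds because, given the past, the $r$ moves have joint density
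$\prod_j k_{\psi_N}(X_j,u_j)$, which is at least $\prod_j\ell_\delta(X_j,u_j)$ on the
event $|\psi_N-\bar\psi|\le\delta$. The second line is \eqref{eq:tv} applied to
$f_\delta$, together with
$\int f_\delta\,\dd\bar\nu^{\otimes r}=\int f\,\dd\xi_\delta^{\otimes r}$. The third
holds because $\bar\xi^{\otimes r}-\xi_\delta^{\otimes r}$ is a nonnegative measure of
mass $1-m_\delta^r$.

The error terms do not depend on $f$, so
$\TV{\Law(Z_{1:r})-\bar\xi^{\otimes r}}\le1-m_\delta^r+\varepsilon_N$. Letting
$N\to\infty$ and then $\delta\downarrow0$ gives
\begin{equation}\label{eq:moves}
\TV{\Law(Z_{1:r})-\bar\xi^{\otimes r}}\to0.
\end{equation}
Since $X_j^{(t+1)}=S(Z_j)$, and applying a map cannot increase total variation distance,
$\Law(X_{1:r}^{(t+1)})$ converges in total variation to $(\bar\nu^{(t+1)})^{\otimes r}$.

\paragraph{Step 2: The Next Step Size.}
Given the past and all the proposals, $A_1$ and $A_2$ are independent with means
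$\alpha_1$ and $\alpha_2$. Expanding the square, and using exchangeability and
$|\alpha_j-p|\le1$, we get for $N\ge2$
\[
\E\bigg[\Big(\frac1N\sum_{j=1}^N\alpha_j-p\Big)^{2}\bigg]
\le\frac1N+\Big|\E\big[(\alpha_1-p)(\alpha_2-p)\big]\Big|
=\frac1N+\Big|\E\big[(A_1-p)(A_2-p)\big]\Big|.
\]
By \eqref{eq:moves} with $r=2$, the last expectation tends to $(\E\bar A-p)^2=0$. Thus
$\frac1N\sum_j\alpha_j\to p$ in probability. As $\psi_N\to\bar\psi$ in probability,
comparing \eqref{eq:update} with \eqref{eq:limit} shows that
$\psi_N^{(t+1)}\to\bar\psi^{(t+1)}$ in probability. This completes the induction.

Finally, convergence in total variation implies convergence of the expectation of every
bounded measurable function, and in particular of the products in
Definition~\ref{def:chaos}. \qed

\end{document}
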